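# Tight computable overfitting bounds for small deviations: the threshold exponent 1/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $L$ objects are split at random into training and test samples of comparable size, and that the best of $D$ classifiers makes $m_0$ errors in total. Put $m=\min(m_0,L-m_0)$. For every set of classifiers and every deviation $0<\varepsilon\le m^{4/5}/(L\ln^3(LD))$, we bound the probability of overfitting of pessimistic empirical risk minimization with overestimation at most $1+\eta$. The bound is computed from the error matrix, with high probability, by a random walk in time polynomial in $L$, $D$ and $1/\eta$. When $m$ is proportional to $L$, the range reaches $L^{-1/5}$ up to a factor of order $\ln^3(LD)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent $1/5$ cannot be decreased.

Let $\mathbb X$ be a set of $L$ objects and $A$ a set of $D$ classifiers. Each classifier is identified with the set $a\subseteq\mathbb X$ of its errors. The training sample $X$ is a uniformly random $\ell$-subset of $\mathbb X$, and $k=L-\ell$. A learning algorithm $\mu$ is an *ERM* if $\mu X$ minimizes $|a\cap X|$ over $A$. Its probability of overfitting $Q_\varepsilon(\mu,\mathbb X)$ is the probability that $a=\mu X$ satisfies $|a\setminus X|/k-|a\cap X|/\ell\ge\varepsilon$. This probability is largest for the *pessimistic* ERM, which breaks ties in favour of larger $|a|$. We denote that largest value by $Q_\varepsilon$.

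The sources-based bound (SB, Theorem 2, in the form derived in its proof; see also Vorontsov, Frey and Sokolov, 2013) is

$$Q_\varepsilon\le\sum_{a\in A}\min_{s}\sum_{j=0}^{\min(r,|s\setminus a|)}\frac{\binom rj\binom{L-u_a-r}{\ell-u_a-j}}{\binom L\ell}\,\mathcal H^{\ell-u_a-j,\;|a|-r}_{L-u_a-r}\Big(\tfrac\ell L(|a|-\varepsilon k)-j\Big).\tag{1}$$

Here $s$ runs over the sources, that is, the inclusion-minimal members of $A$, and $r=|a\setminus s|$. The number $u_a$ counts the classifiers obtained from $a$ by adding one error, and $\mathcal H$ is the hypergeometric distribution function.

## 1 All-rivals bound

Bound (1) compares a classifier with its upper neighbours and one source, and it can lose an exponential factor. Take $\ell=k$ and two disjoint error sets of sizes $L/8$ and $L/4$. The term of the larger set in (1) is its whole hypergeometric tail. If $\varepsilon\to0$ and $\varepsilon^2L\gg\ln L$, this term is $\exp(-(\frac23+o(1))\varepsilon^2L)$, whereas $Q_\varepsilon=\exp(-(\frac87+o(1))\varepsilon^2L)$. In this section we keep the comparisons with all rivals and soften them.

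Put $p=\ell/L$, $q=1-p$, $t=\varepsilon k\ell/L$ and $H=\ln(LD)$. Let $\mathsf P$ and $\mathsf E$ refer to a random set $X$ that contains each object independently with probability $p$. For a set $X$ of any size define

$$G_a(X)=p|a|-|a\cap X|,\qquad f_a(X)=|a\cap X|-\min_{b\in A}|b\cap X|,$$

$$d_a(X)=(t-G_a(X))_++\big||X|-\ell\big|.$$

**Lemma 1** *For every set $A$, every ERM $\mu$ and every $\varepsilon>0$,*

$$Q_\varepsilon(\mu,\mathbb X)\le Q_\varepsilon\le B_\varepsilon:=\frac1{\mathsf P(|X|=\ell)}\sum_{a\in A}\mathsf E\exp\Big(-\frac{f_a+d_a}H\Big).\tag2$$

The penalty in (2) is weak: losing to a rival by $H$ training errors costs only a factor $e$. This weakness will make the bound computable. Our first theorem shows that it costs little accuracy. Let $m_0=\min_a|a|$ and $m=\min(m_0,L-m_0)$. Fix $\rho\in(0,1/2]$; the letters $C,c,L_0$ denote positive constants that depend only on $\rho$.

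**Theorem 2** *Suppose that $\rho\le\ell/L\le1-\rho$ and $L\ge L_0$. Let $A$ be any set of $D$ classifiers, and let*

$$0<\varepsilon\le\frac{m^{4/5}}{L\ln^3(LD)}.\tag3$$

*Then $Q_\varepsilon\le B_\varepsilon\le(LD)^CQ_\varepsilon$.*

In the example above, at the upper end of (3), bound (1) overestimates $Q_\varepsilon$ by at least $\exp(cL^{3/5}/\ln^6L)$.

Exact values of $Q_\varepsilon$ are known for model sets (Vorontsov, 2010) and for one-dimensional thresholds (Ishkina, 2018). For general sets there are bounds based on splitting and connectivity (Vorontsov and Ivahnenko, 2011), on covers (Frey and Tolstikhin, 2014) and on local complexities (Tolstikhin et al., 2014; Yang, 2026). To our knowledge, none of these general bounds is guaranteed to be within a polynomial factor of $Q_\varepsilon$ throughout (3).

## 2 Removing the overestimation with random walks

In the range (3), $Q_\varepsilon$ can be as small as $\exp(-L^{3/5-o(1)})$. Sampling random partitions therefore does not estimate it with a small relative error. SB uses random walks on the set of classifiers to evaluate (1). We use a random walk on the set of samples.

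The function $(f_a+d_a)/H$ is the maximum of the $4D$ affine functions

$$g_j(X)=\tfrac1H\big(|a\cap X|-|b\cap X|+\iota\,(t-G_a(X))\pm(|X|-\ell)\big),\qquad b\in A,\ \iota\in\{0,1\}.$$

Put $W_a=1/\sum_je^{g_j}$, and let $\nu_a$ be the distribution proportional to $W_a\mathsf P$. The *Glauber walk* repeatedly picks a uniformly random object and resamples its membership in $X$ from $\nu_a$, given the membership of all other objects.

**Lemma 3** *Suppose that $\rho\le\ell/L\le1-\rho$ and $L\ge L_0$. For all $A$, $a$ and $\varepsilon$, the Glauber walk for $\nu_a$ has spectral gap at least $L^{-C}$. This remains true when the membership of any proper subset of the objects is fixed.*

By Theorem 2, a suitable mixture of the $\nu_a$ gives inverse-polynomial mass to the overfitted samples. Estimating this mass removes the remaining factor and gives our main result.

**Theorem 4** *Under the assumptions of Theorem 2, for any $\eta,\zeta\in(0,1)$, a randomized algorithm computes from the error matrix a number $\hat B_\varepsilon$ such that, with probability at least $1-\zeta$,*

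$$Q_\varepsilon\le\hat B_\varepsilon\le(1+\eta)Q_\varepsilon.$$

*Its running time is polynomial in $L$, $D$, $1/\eta$ and $\ln(1/\zeta)$, with degree depending only on $\rho$.*

Thus in the range (3) no valid upper bound on $Q_\varepsilon$ improves on $\hat B_\varepsilon$ by more than the factor $1+\eta$. Like (1), our bound uses the errors on all of $\mathbb X$. We have not optimized the degree of the polynomial and make no claim about practical running time. The proofs are in the Appendix.

## 3 Optimality of the range

**The threshold.** If $m$ is proportional to $L$ and $D$ is polynomial in $L$, then (3) allows $\varepsilon$ of order $L^{-1/5}/\ln^3L$. Beyond this exponent even a very rough approximation is intractable.

**Theorem 5** *For every $\alpha<1/5$ there is $c_\alpha>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $Q_\varepsilon$ within a factor $\exp(L^{c_\alpha})$, with probability at least $2/3$, on all instances with*

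$$D\le L,\qquad \ell/L,\ m_0/L\in[1/4,3/4],\qquad0<\varepsilon\le L^{-\alpha}.$$

**Origin of the exponent.** The following informal account describes the hard instances. A classifier has about $N$ rivals, each at distance about $L/N$. Its error count has slightly larger variance than theirs, which raises the logarithm of its chance to overfit by about $\varepsilon^3L/N$. Beating all rivals costs about $N$, up to a logarithm, so $N$ can be nearly $\sqrt{\varepsilon^3L}$. One extra training error in each comparison then changes the logarithm of the probability by $\varepsilon N\approx\sqrt{\varepsilon^5L}$. Once this is a power of $L$, the comparisons can enforce the constraints of an NP-hard problem.

## 4 Appendix

Notation introduced in a subsection is local to it.

### 4.1 Proof of the all-rivals bound.

**Proof of Lemma 1.** We have $f_a+d_a=0$ exactly when $|X|=\ell$, the classifier $a$ minimizes the training error, and $a$ overfits. The pessimistic ERM overfits exactly when some minimizer does. Hence

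$$Q_\varepsilon\,\mathsf P(|X|=\ell)=\mathsf P(\exists a:\ f_a+d_a=0),$$

and (2) follows. ■

**Tools.** For a random set $Y$, let $\mathrm{KL}(Y)$ be the relative entropy of its law with respect to $\mathsf P$. We write $\mathbb E$ for expectations over such general random variables. We use three standard facts.

- **(G)** Gibbs' principle: $-\ln\mathsf Ee^{-g}=\min_Y\{\mathrm{KL}(Y)+\mathbb Eg(Y)\}$. The minimum is attained by the law proportional to $e^{-g}\mathsf P$, and $g$ may take the value $+\infty$.
- **(K)** Conditioning on a variable with $N$ values increases the average relative entropy by an amount between $0$ and $\ln N$.
- **(C)** If $\Sigma$ is a sum of independent variables in $[0,s]$, then $e^{(\mathbb E\Sigma/2-\Sigma)/s}$ and $e^{(\Sigma-2\mathbb E\Sigma)/s}$ have means at most $1$. Hence any $N$ such sums simultaneously satisfy $\mathbb E\Sigma/2-\xi\le\Sigma\le2\mathbb E\Sigma+\xi$, with an error $\xi\ge0$ of mean at most $s\ln(2N+1)$.

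**Reductions.** Put $Q=Q_\varepsilon$, $I=-\ln Q$ and $\lambda=m^{-1/5}H^{-3}$. Then $t\le\lambda m$ and $\lambda\le H^{-3}$. Let $\kappa=C_0\lambda\le1/H$, where $C_0\ge1$ is chosen in Lemma 6. Since $\mathsf P(|X|=\ell)\ge1/(L+1)$, Theorem 2 follows once we show, for each $a$, that

$$Z_a:=\mathsf Ee^{-f_a/H-\kappa d_a}\le e^{CH}Q.\tag4$$

Let $|a_0|=m_0$. If $a_0$ overfits, then so does every minimizer. Consider the event $|X|=\ell$, $|X\cap a_0|=\lfloor pm_0-t\rfloor$. A $\mathrm{Bin}(n,p)$ variable takes the value $i\in\{0,\dots,n\}$ with probability at least $(n+1)^{-1}e^{-(i-pn)^2/(pqn)}$. This gives $I\le C(\lambda^2m+H)$. So (4) is trivial if $\lambda^2m\le H$, and we assume from now on that

$$\lambda^2m>H,\qquad I\le C\lambda^2m.$$

Call $b$ *regular* if $|b|\le m_0+m/2$. For such $b$ we have $m/2\le\min(|b|,L-|b|)\le3m/2$. If $b$ is not regular, then $|b\triangle a_0|\le5(|b|-m_0)$. Hoeffding's inequality for $|b\cap X|-|a_0\cap X|$ then gives

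$$\mathsf Ee^{-f_b/H}\le2e^{-cm/H}\le Q.\tag5$$

It remains to prove (4) for regular $a$.

**Lemma 6** *If $C_0$ is large enough, then $\mathsf E[e^{-\kappa d_b};\,f_b=0]\le e^{CH}Q$ for all $b\in A$.*

**Proof.** By (5) we may assume that $b$ is regular. The counts $i=|X\cap b|$ and $j=|X\setminus b|$ are independent binomials, and they determine $d_b$. Discard the pairs $(i,j)$ for which

$$\big|i-p|b|\big|>C_1\lambda|b|,\quad\text{or}\quad\big|j-p(L-|b|)\big|>C_1\lambda(L-|b|),\quad\text{or}\quad d_b>C_1\lambda m.$$

For a large $C_1$ independent of $C_0$, these pairs contribute at most $Q$.

For any other pair put $i'=\min(i,\lfloor p|b|-t\rfloor,\ell-j)$ and $j'=\ell-i'$. Then $0\le i-i'\le d_b+1$ and $0\le j'-j\le2d_b+1$. In the range concerned, consecutive binomial probabilities have ratio $e^{O(\lambda)}$. Hence $\mathsf P(i,j)\le e^{C\lambda(d_b+1)}\mathsf P(i',j')$.

Removing an error of $b$ from $X$, or adding a non-error, keeps $b$ a minimizer. Therefore $\mathsf P(f_b=0\mid i,j)\le\mathsf P(f_b=0\mid i',j')$. Finally, the event that $f_b=0$ and the counts are $(i',j')$ implies overfitting, so its probability is at most $Q$. Take $C_0\ge C$ and sum over the at most $(L+1)^2$ pairs. ■

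**Monotone moves.** Fix a regular $a$, and write $f=f_a$, $d=d_a$. Encode $X$ by the indicator vector $y$ of $X\triangle a$. Put $p_x=\mathsf Ey_x\in\{p,q\}$, $z_x=y_x-p_x$ and $z(S)=\sum_{x\in S}z_x$; we use the same notation for sums of other vectors. With $S_b=a\triangle b$,

$$v_b:=|a\cap X|-|b\cap X|=p(|a|-|b|)-z(S_b),\qquad f=\max_bv_b,\qquad G_a-G_b=z(S_b).$$

Let $b(y)$ be the first minimizer in a fixed order, called the *winner*. Lowering coordinates in $S_b$ keeps a minimizer $b$ a minimizer. One flip changes any $d_b$ by at most $2$.

For $\theta\in[-1,1]^{\mathbb X}$, the *move $\theta$* acts independently on the coordinates. If $\theta_x\ge0$, it lowers a one to zero with probability $(1-p_x)(1-e^{-\theta_x})$. If $\theta_x<0$, it raises a zero to one with probability $p_x(1-e^{\theta_x})$. These probabilities lie between $c|\theta_x|$ and $|\theta_x|$.

**Lemma 7** *If the move $\theta$ turns a random vector $y$ into $y'$, then*

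$$\mathrm{KL}(y')\le\mathrm{KL}(y)-\langle\theta,\mathbb Ez\rangle+\sum_x\ln\mathsf Ee^{\theta_xz_x}.$$

*Each term of the last sum is at most $\theta_x^2/8$ and equals $pq\theta_x^2/2+O(|\theta_x|^3)$.*

**Proof.** The move carries the product law $\mathsf P_\theta\propto e^{\langle\theta,z\rangle}\mathsf P$ to $\mathsf P$. The right-hand side is the relative entropy of $y$ with respect to $\mathsf P_\theta$, so the data processing inequality applies. The last sentence follows from Hoeffding's lemma and Taylor's formula. ■

We now transfer overfitting from $a$ to the winner. For $b=b(y)$ put $r=|S_b|$, $z_1=z(a\setminus b)$, $z_2=z(b\setminus a)$ and $h=z_1+z_2$. Call $y$ *costly* if $h>f$ and $\max(z_1,z_2)<8\kappa r$. In that case

$$|z_1|,|z_2|\le8\kappa r,\qquad0<p(|a|-|b|)=h+f\le32\kappa r.\tag6$$

So each of the two *halves* $a\setminus b$ and $b\setminus a$ has size $(1+O(\lambda))r/2$, and its density of ones is $p_x+O(\lambda)$. Put $R(y)=r$ for costly $y$ and $R(y)=0$ otherwise. Since $a$ is regular, $R\le Cm$.

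**Lemma 8** *Every random vector $y$ satisfies*

$$\mathrm{KL}(y)+\kappa\,\mathbb E(d+f)\ge I-CH-C\lambda^3\,\mathbb ER.$$

**Proof.** By (K) we may assume that $b,z_1,z_2$ are constant; then so is $f$. By Lemma 6 and (G), any $y'$ obtained by lowering coordinates in $S_b$ satisfies $\mathrm{KL}(y')+\kappa\mathbb Ed_b(y')\ge I-CH$. Note that $d_b\le d+h_+$.

If $h\le f$, take $y'=y$.

Suppose that $h>f$ and $s=\max(z_1,z_2)\ge8\kappa r$. Apply the move equal to $s/r$ on the half where the maximum is attained. The relative entropy falls by at least $7s^2/(8r)\ge7\kappa s$. The mean number of flips is at most $s$, and $h\le2s$. Hence $\mathbb Ed_b(y')\le\mathbb Ed+4s$, which suffices.

If $y$ is costly, apply the move equal to $\vartheta=2h/(pqr)=O(\lambda)$ on $S_b$. The relative entropy grows by at most

$$-\vartheta h+pq\vartheta^2r/2+C\lambda^3r=C\lambda^3r.$$

The numbers $N_1,N_2$ of flips in the two halves are binomial, with means $(1+O(\lambda))h$. The new value of $G_b$ is $G_a-h+N_2$, and $|X|$ changes by $N_1-N_2$. Thus

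$$\kappa\,\mathbb E\big(d_b(y')-d(y)\big)\le\kappa\,\mathbb E\big(|N_1-h|+2|N_2-h|\big)\le C\lambda(\lambda h+\sqrt h)\le C(1+\lambda^3r).\qquad■$$

By (G), Lemma 8 says that

$$\mathsf Ee^{-\kappa(d+f)-C\lambda^3R}\le e^{CH}Q.\tag7$$

This proves (4) if $\lambda^3m\le H$. Assume therefore that $\lambda^3m>H$, and put

$$\alpha=H^{-7},\qquad u=\frac1{\lambda H}.$$

Then $\lambda<H^{-8}$, $\kappa\le\alpha/2$, $u>H^7$ and $\lambda^4m=uH^{-14}$. The next lemma gives a rough estimate for a penalty much weaker than the one in (4).

**Lemma 9** *Every random vector $y$ satisfies*

$$\mathrm{KL}(y)+\kappa\,\mathbb Ed+\alpha\,\mathbb Ef\ge I-Cu/H^6.$$

**Proof.** By (K) we may assume that $f$ equals a constant $j$. We may also assume that $\mathrm{KL}(y)+\alpha j\le I\le C\lambda^2m$. Let $P$ be the smaller of $a$ and $\mathbb X\setminus a$. By (G), $\lambda\mathbb Ez(P)\le\mathrm{KL}(y)+\lambda^2|P|/8$, so $\mathbb Ez(P)\le C\lambda m$.

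Apply the move $-\vartheta\mathbf 1_P$, where $\vartheta=c\,\alpha(j+H)/(\lambda m)\le C\lambda$. It does not increase $f$. For small $c$, it increases $\mathrm{KL}+\kappa\mathbb Ed$ by at most $C\lambda\vartheta m\le\alpha(j+H)/2$.

Let $r_0=C'\lambda m/\alpha$. Suppose that the result $y'$ is costly, with winner $b$ and $|S_b|\ge r_0$. Then the half $S_b\cap P$ has at least $cr_0$ zeros in $y'$, and hence in $y$. At most $j$ of the zeros of $y$ in this half were raised, because $v_b(y)\le j$ and $v_b(y')\ge0$.

For large $C'$, a subset of $P$ with that many zeros has on average at least $2(j+H)$ of them raised. By (C) and a union bound over $b$, the event just described has probability at most $De^{-H}=1/L$. So $\mathbb ER(y')\le r_0+1$. Apply Lemma 8 to $y'$, and use $\kappa j\le\alpha j/2$ and $H+\lambda^3r_0\le Cu/H^6$. ■

The last step shows that, if (4) fails, much entropy can be gained at a small increase of $f$. It is in the spirit of the boundary estimates for intersections of halfspaces of Nazarov (2003) and Kane (2014), but does not use their results.

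**Proof of Theorem 2.** Let $y$ have the law $\nu\propto e^{-f/H-\kappa d}\mathsf P$. Suppose that $Z_a\ge e^{C_2H}Q$, where $C_2$ is so large that (7) gives $\nu(R>\lambda^{-3})\ge1/2$. By (G),

$$\mathrm{KL}(y)+\kappa\,\mathbb Ed+\mathbb Ef/H=-\ln Z_a\le I.\tag8$$

Comparing with Lemma 9 gives $\mathbb Ef\le Cu/H^5$. By (6) and a dyadic decomposition, there is $r\ge\lambda^{-3}$ such that

$$\mathcal B=\{b:\ r\le|S_b|\le2r,\ \ 0\le p(|a|-|b|)\le64\kappa r\}$$

satisfies $\pi:=\nu(b(y)\in\mathcal B)\ge c/H$.

Let $\partial_x\in\{0,1\}$ be the decrease of $f$ when $y_x$ changes from $0$ to $1$. Given the other coordinates, the log-odds of $y_x=1$ exceed their value under $\mathsf P$ by $\partial_x/H+O(\lambda)$. So both values of $y_x$ have conditional probability at least $c$, and

$$\mathbb E[z_x\mid\text{other coordinates}]\ge c\,\partial_x/H-C\lambda.\tag9$$

By revealing the coordinates one at a time, we see that $\nu$ stochastically dominates the product law with means $p_x-C\lambda$. Likewise it is dominated by the product law with means $1-c$. Both statements remain true after conditioning on any set of coordinates.

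*Step 1: a sparse set of objects.* Let $U$ contain each object independently with probability $\tau=u^2/r\le\lambda$. Put $T_b=S_b\cap U$ and $v_b^\circ=v_b+z(T_b)$. The value $v_b^\circ$ depends only on the coordinates outside $U$. By (C), with probability at least $7/8$,

$$cu^2\le|T_b|\le Cu^2,\qquad|T_b\cap S_e|\le2\tau|S_b\cap S_e|+CH\qquad(b\in\mathcal B,\ e\in A).\tag{10}$$

Fix $y$ with winner $b\in\mathcal B$. As a function of $U$, the variable $v_b^\circ$ has mean $(1-\tau)f+\tau p(|a|-|b|)\ge0$ and variance at most $2u^2$. So $v_b^\circ\ge-4u$ with probability at least $7/8$. By averaging, we can fix a set $U$ that satisfies (10) and

$$\nu\big(b(y)\in\mathcal B,\ v^\circ_{b(y)}\ge-4u\big)\ge\pi/2.\tag{11}$$

Let $\omega$ be the restriction of $y$ to $\mathbb X\setminus U$. Define

$$w_b=\nu(b(y)=b\mid\omega),\qquad F=\sum_{b\in\mathcal B}w_b\mathbf 1_{T_b},\qquad M=\mathbb E[z\mid\omega],\qquad\Gamma=\mathbb E\langle F,M\rangle.$$

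Then $0\le F_x\le1$ and $\mathbb E\|F\|_1\le C\pi u^2$.

*Step 2: the conditional bias is large.* We claim that

$$\Gamma\ge c\pi u,\qquad\mathbb E\|F\|_2^2\le CH\,\Gamma.\tag{12}$$

Fix $\omega$ and $b\in\mathcal B$. By domination, we can couple $z(T_b)$ with a sum $Z\le z(T_b)$ of independent bounded variables, with mean in $[-Cu/H,0]$ and variance of order $u^2$. In particular, $M(T_b)\ge-Cu/H$. By the Berry–Esseen theorem, $Z\le-6u$ with probability at least $2c_1$, for some constant $c_1>0$.

Suppose in addition that $v_b^\circ\ge-4u$ and $\nu(f>u\mid\omega)\le c_1$. Then $z(T_b)\ge v_b^\circ-f\ge-5u$ with conditional probability at least $1-c_1$. So $z(T_b)-Z\ge u$ with probability at least $c_1$, and $M(T_b)\ge c_1u-Cu/H$.

By Markov's inequality, the condition $\nu(f>u\mid\omega)\le c_1$ fails with probability at most $C/H^5\le\pi/4$. Since $\Gamma=\mathbb E[M(T_{b(y)});\,b(y)\in\mathcal B]$, inequality (11) gives the first part of (12).

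For the second part, note that $\partial_x=1$ whenever $y_x=1$ and $x\in S_{b(y)}$. By domination and (C), given $\omega$, we have $\sum_{x\in T_b}F_xy_x\ge cF(T_b)-\xi$ for all $b\in\mathcal B$, where $\xi$ has mean at most $CH$. Also $\sum_{b\in\mathcal B}w_bF(T_b)=\|F\|_2^2$. Hence (9) gives

$$\langle F,M\rangle\ge\frac cH\|F\|_2^2-C\lambda\|F\|_1-C.$$

Take expectations and use $\lambda\mathbb E\|F\|_1+1\le C\pi u/H+1\le C\Gamma$. This proves (12).

*Step 3: two moves.* Let $\beta=c_2/H$ with a small constant $c_2$. Given $\omega$, apply the move $\beta F$ to $y$, and call the result $y'$. This move preserves $\omega$. By the chain rule, Lemma 7 and (12),

$$\mathrm{KL}(y')\le\mathrm{KL}(y)-\beta\Gamma+\beta^2\,\mathbb E\|F\|_2^2/8\le\mathrm{KL}(y)-c\pi u/H.\tag{13}$$

Next let $N=\lceil u/H^4\rceil$. Given $\omega$, draw $b_1,\dots,b_N$ from the distribution $(w_b)_{b\in A}$, independently of each other and of $y,y'$. Apply to $y'$ the move

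$$\theta=-\frac{C_3\beta\tau}N\sum_{l:\,b_l\in\mathcal B}\mathbf 1_{S_{b_l}},$$

and call the result $y''$. The constant $C_3$ is chosen in Step 4.

If $b_l\in\mathcal B$, then some vector that agrees with $y'$ outside $U$ has winner $b_l$. Hence the centred vector $z'$ of $y'$ satisfies $z'(S_{b_l})\le64\kappa r+|T_{b_l}|\le C\lambda r$. Moreover, $\mathbb E\|\theta\|_1\le C\beta\pi u^2$ and $\|\theta\|_\infty\le C\lambda$. Apply Lemma 7 conditionally on $b_1,\dots,b_N$, and use (K):

$$\mathrm{KL}(y'')\le\mathrm{KL}(y')+N\ln D+C\lambda\beta\pi u^2\le\mathrm{KL}(y')+C\pi u/H^2.\tag{14}$$

The two moves flip at most $C\beta\pi u^2$ coordinates on average. So they increase $\kappa\mathbb Ed$ by at most $C\pi u/H^2$.

*Step 4: the second move compensates for the first.* For $e\in A$ put $o_e=\beta\tau\sum_{b\in\mathcal B}w_b|S_b\cap S_e|$. By (C), the following statements hold for all $b\in\mathcal B$ and $e\in A$ at once.

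1. The first move lowers at most $4o_e+\xi_1$ coordinates of $S_e$. Indeed, by (10), the conditional mean of this number is at most $2o_e+C$.
2. The set $S_b\cap S_e$ contains at least $c|S_b\cap S_e|-\xi_2$ zeros of $y$, and hence of $y'$. Here we use domination from above.
3. We have $\frac{\beta\tau}N\sum_{l:\,b_l\in\mathcal B}|S_{b_l}\cap S_e|\ge o_e/2-\xi_3$. Here each summand, including the prefactor, is at most $2\beta u^2/N$.
4. The number of coordinates of $S_e$ raised by the second move is at least half of its conditional mean, minus $\xi_4$.

The errors $\xi_1,\xi_2,\xi_4$ have means at most $CH$, and $\mathbb E\xi_3\le C\beta u^2H/N\le CuH^4$. By statements 2–4, the second move raises at least $cC_3o_e-C(\xi_2+\xi_3+\xi_4)$ coordinates of $S_e$, where $c$ does not depend on $C_3$. Choose $C_3$ with $cC_3\ge4$. Then no $v_e$ grows by more than $C(\xi_1+\dots+\xi_4)$, so

$$\alpha\,\mathbb Ef(y'')\le\alpha\,\mathbb Ef(y)+Cu/H^3\le\alpha\,\mathbb Ef(y)+C\pi u/H^2.$$

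Together with (8), (13) and (14), this yields

$$\mathrm{KL}(y'')+\kappa\,\mathbb Ed(y'')+\alpha\,\mathbb Ef(y'')\le I-c\pi u/H+C\pi u/H^2\le I-cu/H^2.$$

For $L\ge L_0$ this contradicts Lemma 9. Hence (4) holds. ■

### 4.2 Mixing of the random walk.

For a distribution on $\{0,1\}^n$, the *influence matrix* has zero diagonal and off-diagonal entries $\Pr(y_j=1\mid y_i=1)-\Pr(y_j=1\mid y_i=0)$. We use Theorem 1.3 of Anari, Liu and Oveis Gharan (2020):

*Suppose that, under every conditioning that leaves $r$ coordinates free, the largest eigenvalue of the influence matrix is at most $\eta_r$. Then the Glauber walk has spectral gap at least $\frac1n\prod_{r=2}^n\big(1-\frac{\eta_r}{r-1}\big)$.*

We verify the hypothesis through an approximate form, on the Boolean cube, of the theorem that marginals of log-concave functions are log-concave (Prékopa, 1973). Tracking the defect of concavity is an idea of Korevaar (1983), and the use of a small set of gradients follows Chatterjee and Dembo (2016). A different notion of log-concavity on the cube was studied by Eldan and Shamir (2020).

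**Proof of Lemma 3.** Identify $X$ with its indicator vector and extend $W=1/\sum_je^{g_j}$ to $\mathbb R^L$. This function is log-concave. The linear coefficients $g_{ji}$ of the $g_j$ satisfy $|g_{ji}|\le\gamma:=3/H\le1/4$. For a set $S$ of coordinates and $x,h\in\mathbb R^L$, put

$$\Phi_S(x,h)=\ln\sum_{y\in\{0,1\}^S}e^{\langle h,y\rangle}W(x+y),$$

and let $\nu_{x,h}$ be the corresponding law of $y$. Let $\varphi(s)=\ln(1+e^s)$. Then $\varphi''\le1/4$ and $\varphi''(s+s')\le e^{|s'|}\varphi''(s)$. Under $\nu_{x,h}$ we have $\operatorname{Var}y_i=\varphi''(h_i+O(\gamma))$.

Let $\Delta_r$ be the least nonnegative number such that, whenever $|S|=r$, $x,v,h\in\mathbb R^L$ and $\|\theta\|_\infty\le1$,

$$\tfrac12\Phi_S(x+v,h+\theta)+\tfrac12\Phi_S(x-v,h-\theta)\le\Phi_S(x,h)+8\sum_{i\in S}\varphi''(h_i)\theta_i^2+\Delta_r.\tag{15}$$

Log-concavity gives $\Delta_0=0$. We shall prove that $\Delta_r\le C$ for all $r\le L$. Centred log-moment generating functions are nonnegative, so (15) with $v=0$ implies that, under any $\nu_{x,h}$,

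$$\ln\mathbb Ee^{\langle\theta,y-\mathbb Ey\rangle}\le C\sum_{i\in S}\theta_i^2\operatorname{Var}y_i+2\Delta_r\qquad(\|\theta\|_\infty\le1).\tag{16}$$

*Removing one coordinate.* Fix the data in (15) and $i\in S$. Let $e_i$ be the $i$-th unit vector, and put

$$\phi_\pm(s)=\Phi_{S\setminus i}(x\pm v+se_i,h\pm\theta),\qquad\phi_0(s)=\Phi_{S\setminus i}(x+se_i,h).$$

Write $\phi_\pm(1)-\phi_\pm(0)=\beta\pm\chi$, so that $|\beta|+|\chi|\le\gamma$. Let $\delta_i\le2\gamma$ be the largest absolute second difference $|\phi_\pm(s+1)-2\phi_\pm(s)+\phi_\pm(s-1)|$ over both signs and $s\in\{0,1\}$.

Apply (15) to $S\setminus i$, with $x+se_i$ in place of $x$. In place of $v$ use $v+\operatorname{sign}(\chi)e_i$ if $|\chi|>\delta_i$, and $v$ itself otherwise. For $s=0,1$ this gives

$$\phi_0(s)\ge\tfrac12\big(\phi_+(s)+\phi_-(s)\big)+(|\chi|-\delta_i)_+-8\sum_{j\in S\setminus i}\varphi''(h_j)\theta_j^2-\Delta_{r-1}.$$

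Now sum over $y_i$, using $\Phi_S(x\pm v,h\pm\theta)=\phi_\pm(0)+\varphi\big(h_i+\beta\pm(\theta_i+\chi)\big)$. The additional loss is

$$\tfrac12\varphi(h_i+\beta+\theta_i+\chi)+\tfrac12\varphi(h_i+\beta-\theta_i-\chi)-\varphi(h_i+\beta)\le8\varphi''(h_i)(\theta_i^2+\chi^2).$$

Since $|\chi|\le1/4$, we have $8\varphi''(h_i)(\chi^2-\delta_i^2)\le(|\chi|-\delta_i)_+$. Therefore (15) holds for our data with $\Delta_r$ replaced by

$$\Delta_{r-1}+8\varphi''(h_i)\delta_i^2.\tag{17}$$

In particular, every $\Delta_r$ is finite.

*Choosing the coordinate.* Fix one of the two laws $\nu_{x',h'}$ with $(x',h')=(x\pm v,h\pm\theta)$, and a sign $\epsilon=\pm1$. Put

$$\psi_i(y)=\frac{W(x'+y+\epsilon e_i)}{W(x'+y)},\qquad b_i=\mathbb E[\psi_i\mid y_i=1]-\mathbb E[\psi_i\mid y_i=0].$$

Then $|b_i|\le3\gamma$. Also $\mathbb E[\psi_i\mid y_i=s]=e^{\phi_\pm(s+\epsilon)-\phi_\pm(s)}$, so $\delta_i$ is at most $e^\gamma$ times the largest of the four possible values of $|b_i|$. We bound

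$$\Sigma:=\sum_ib_i^2\operatorname{Var}y_i=\mathbb E\sum_ib_i(y_i-\mathbb Ey_i)(\psi_i-1).$$

With probability weights $w_j\propto e^{g_j(x'+y)}$, which do not depend on $i$,

$$\psi_i-1=\Big(\sum_jw_je^{\epsilon g_{ji}}\Big)^{-1}-1=\sum_{n\ge1}\Big(\sum_jw_j(1-e^{\epsilon g_{ji}})\Big)^n.$$

As a vector indexed by $i$, the $n$-th term is $(2\gamma)^n$ times a convex combination of a fixed set $V_n\subset[-1,1]^S$ of at most $(4D)^n$ vectors. For $0<\sigma\le1/3$, apply (16) to $\theta_i=\sigma b_i\xi_i/\gamma$ for each $\xi\in V_n$. We obtain

$$\mathbb E\max_{\xi\in V_n}\sum_ib_i\xi_i(y_i-\mathbb Ey_i)\le\frac\gamma\sigma\Big(n\ln(4D)+2\Delta_r+\frac{C\sigma^2\Sigma}{\gamma^2}\Big).$$

Summing over $n$ gives $\Sigma\le C\gamma^2(H+\Delta_r)/\sigma+C\sigma\Sigma$. With a small constant $\sigma$, it follows that $\Sigma\le C\gamma^2(H+\Delta_r)$.

Under both laws, $\operatorname{Var}y_i$ is within a constant factor of $\varphi''(h_i)$. Hence $\sum_i\varphi''(h_i)\delta_i^2\le C\gamma^2(H+\Delta_r)$. Taking the best $i$ in (17), we get

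$$\Delta_r\le\Delta_{r-1}+\frac{C\gamma^2}r(H+\Delta_r).$$

Thus $H+\Delta_r\le H\exp\big(C\gamma^2(1+\ln L)\big)\le H+C$, as claimed.

*The spectral gap.* Every conditioning of $\nu_a$ is a law $\nu_{x,h}$ with $h_i=\ln(p/q)$. By (16), its covariance matrix has norm at most $C$, and all its coordinate variances are at least $c$. The influence matrix equals $\operatorname{diag}(\operatorname{Var}y_i)^{-1}\operatorname{Cov}(y)$ minus the identity, so its largest eigenvalue is at most $C$.

All conditional log-odds lie within $\gamma$ of $\ln(p/q)$, so the entries of the influence matrix are at most $1/2$ in absolute value. We may therefore take $\eta_r=\min(C,(r-1)/2)$. The cited theorem gives a gap of at least $L^{-C}$. ■

### 4.3 Bound estimation.

We combine self-reducibility (Jerrum, Valiant and Vazirani, 1986) with the estimator of Karp and Luby (1983) for a union of events.

**Proof of Theorem 4.** Let $\chi_a(X)$ indicate that $a$ is the first classifier with $f_a+d_a=0$. Put $Y_a=\mathsf EW_a/\mathsf P(|X|=\ell)$. We have $W_a\le e^{-(f_a+d_a)/H}\le4DW_a$. By the proof of Lemma 1 and by Theorem 2,

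$$Q_\varepsilon=\sum_aY_a\,\mathbb E_{\nu_a}\frac{\chi_a}{W_a},\qquad0\le\frac{\chi_a}{W_a}\le4D,\qquad\sum_aY_a\le(LD)^CQ_\varepsilon.\tag{18}$$

The Glauber walk has nonnegative eigenvalues, and each state has $\nu_a$-probability at least $e^{-CL}$. By Lemma 3, we can sample from $\nu_a$ and its conditionings in polynomial time, with any inverse-polynomial error in total variation. The algorithm is as follows.

1. Estimate each $Y_a$ with relative error $\eta/10$. For this, write $\mathsf EW_a=q^LW_a(\varnothing)/\nu_a(\varnothing)$. The denominator is a product of $L$ successive conditional probabilities, each at least $c$. Estimate each of them by sampling, with relative error $c\eta/L$.
2. Estimate each expectation in (18) by sampling, with additive error $\eta(LD)^{-C}/10$.
3. Substitute the estimates into the sum in (18), and divide the result by $1-\eta/3$.

By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $3/4$. In that event, by (18), the sum has relative error at most $\eta/3$. So the output lies in $[Q_\varepsilon,(1+\eta)Q_\varepsilon]$. The median of $O(1+\ln(1/\zeta))$ independent runs gives the required confidence. Polynomially many digits suffice for all arithmetic. ■

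### 4.4 Hard sets of classifiers.

**Proof of Theorem 5.** It is NP-hard to approximate the number of vertex covers of a $v$-vertex graph within a factor $2e^{\sqrt v}$. This follows from the standard blow-up argument. Replace each vertex of a $w$-vertex graph by $w^3$ non-adjacent twins. If the original independence number is $i$, the new graph has between $2^{w^3i}$ and $2^{w^3i+w}$ independent sets. For large $w$, the approximation therefore determines $i$.

*Construction.* Take a graph with at least one edge and with vertex set $V$ of large size $v$. Fix an integer $K$ with $K/(5K+9)>\alpha$, $K\ge1$, and put

$$s=v^K,\qquad N=sv^4,\qquad g=s^3v^5,\qquad R=sg.$$

The objects are the vertices, one extra object $o$, and $N$ disjoint groups. Group $j$ consists of a set $A_j$ of size $R+2g$ and two sets $B_j^1,B_j^2$ of size $R-g$. Thus $L=3RN+v+1\asymp v^{5K+9}$. Assign an edge $e_j\subseteq V$ to each group so that every edge is used at least $sv^2$ times.

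The classifiers are $a=\bigcup_jA_j$ and the $4N$ rivals

$$(a\setminus A_j)\cup B_j^i\cup\{o\},\qquad(a\setminus A_j)\cup B_j^i\cup e_j\qquad(j\le N,\ i=1,2).$$

Put $\sigma=|a|/L-1/3\asymp1/s$. For each integer $\ell\in[L/4,3L/4]$, choose $\varepsilon$ so that $t=\sigma\ell-2N/3$. Denote the resulting probability of overfitting by $Q^{(\ell)}$. We have $0<\varepsilon\le4\sigma\le L^{-\alpha}$, $D\le L$ and $m_0/L\to1/3$, so these instances satisfy the restrictions of the theorem.

Let $X$ now be a uniformly random subset of $\mathbb X$, and let $n_0,n_1,n_2$ be the sizes of its intersections with $A_j,B_j^1,B_j^2$. For an integer $i$ put $P_i=\Pr(n_0\le\min(n_1,n_2)+i)$. We show that

$$\sum_{L/4\le\ell\le3L/4}2^{-L}\binom L\ell Q^{(\ell)}=2^{-v-1}P_1^N\big(\#\{\text{vertex covers}\}+o(1)\big).\tag{19}$$

Since $P_1$ is computable in polynomial time, this proves the theorem with $c_\alpha=1/(10K+20)$. The success probability of each call is amplified by taking medians.

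*Contribution of $a$.* The classifier $a$ is a minimizer exactly when, in every group $j$,

$$n_0\le\min(n_1,n_2)+\min\big(|X\cap\{o\}|,|X\cap e_j|\big).$$

Summing these inequalities gives $3|a\cap X|\le|X|+2N$. So $a$ overfits whenever it is a minimizer.

The sequence $P_i$ is log-concave, being the convolution of a binomial law with the square of a reflected binomial tail. Hoeffding's inequality gives $P_0\le e^{-cg^2/R}$ and $P_{3g}\ge1/2$. Hence

$$P_1/P_0\ge(P_{3g}/P_0)^{1/(3g)}\ge e^{c/s}.$$

Condition on $X\cap(V\cup\{o\})$. If this set consists of $o$ and a vertex cover, then $a$ is a minimizer with probability $P_1^N$. Otherwise at least $sv^2$ factors $P_1$ are replaced by $P_0$, and the probability is at most $e^{-cv^2}P_1^N$. So the probability that $a$ is a minimizer has the form of the right-hand side of (19).

*Contribution of the rivals.* A classifier $b$ overfits exactly when

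$$\Xi_b:=(|b|/L-\sigma)|X|-|b\cap X|\ge-2N/3.$$

For small $\xi>0$ we have $\ln\mathbb Ee^{\xi\Xi_b}=L\psi(|b|/L)$, where

$$\psi(x)=-\frac{\xi\sigma}2+x\ln\cosh\frac{\xi(1-x+\sigma)}2+(1-x)\ln\cosh\frac{\xi(x-\sigma)}2.$$

Near $x=1/3$ we have $\psi'(x)=\xi^2(1-2x)/8+O(\xi^4)\ge c\xi^2$. Every rival has $|a|-|b|\ge3g-2$. Therefore

$$\mathbb Ee^{\xi\Xi_b}\le e^{-c\xi^2g}\,\mathbb Ee^{\xi\Xi_a}\le e^{-c\xi^2g+v+1}\phi^N,\qquad\phi=\mathbb Ee^{\xi(n_1+n_2-2n_0)/3}.$$

Choose $\xi\asymp1/s$ as the solution of

$$\frac{R+2g}{1+e^{2\xi/3}}=\frac{R-g}{1+e^{-\xi/3}}.$$

After tilting by $e^{\xi(n_1+n_2-2n_0)/3}$, the three counts are independent binomials with a common mean and variances of order $R$. By the local limit theorem, they are all equal with probability at least $cR^{-3/2}$. On this event the tilting factor is $1$, so $P_0\ge\phi/R^2$.

Since $\xi^2g\asymp Nv$ and $\ln R=O(\ln v)$, Markov's inequality shows that some rival overfits with probability at most

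$$4Ne^{N+v+1-cNv}R^{2N}P_0^N=o(2^{-v}P_1^N).$$

Finally, Jensen's inequality gives $\phi\ge e^{-\xi g}$, so $2^{-v}P_1^N\ge e^{-o(L)}$. The event $|X|\notin[L/4,3L/4]$ has probability at most $2e^{-L/8}$ and is also negligible. This proves (19). ■

## References

N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. arXiv:2001.00303, 2020.

S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 299:396–450, 2016.

R. Eldan and O. Shamir. Log concavity and concentration of Lipschitz functions on the Boolean hypercube. arXiv:2007.13108, 2020.

A. I. Frey and I. O. Tolstikhin. Cover-based combinatorial bounds on probability of overfitting. *Doklady Mathematics*, 89, 2014.

Sh. Kh. Ishkina. Combinatorial bounds of overfitting for threshold classifiers. *Ufa Mathematical Journal*, 10(1), 2018.

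M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

D. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014.

R. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*, 1983.

N. Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. *Indiana University Mathematics Journal*, 32, 1983.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

SB. The source manuscript, with sections "Sources-based bound", "Overfitting bounds estimation with random walks" and "Compositions of linear classifiers".

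I. Tolstikhin, G. Blanchard and M. Kloft. Localized complexities for transductive learning. *COLT*, 2014.

K. V. Vorontsov. Exact combinatorial bounds on the probability of overfitting for empirical risk minimization. *Pattern Recognition and Image Analysis*, 20(3), 2010.

K. V. Vorontsov, A. I. Frey and E. A. Sokolov. Computable combinatorial overfitting bounds. *Machine Learning and Data Analysis*, 2013.

K. Vorontsov and A. Ivahnenko. Tight combinatorial generalization bounds for threshold conjunction rules. *PReMI*, 2011.

Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.
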